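# Sampled-Data Feedback Equilibrium Seeking: The Worst-Case Price of Plant Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that runs in closed loop with a physical system must wait for the transients caused by its own steps. This paper determines the cost of this waiting for exponentially stable nonlinear plants with settling time $T$, compact convex input constraints, and strongly monotone Lipschitz problems with condition number $\kappa$. We construct a controller with sampling period $T$ that halves the error every $O(\kappa)$ samples, as the extragradient method does with exact data. For gradient problems, $\sqrt\kappa\,2^{O(\log^*\kappa)}$ samples suffice, where $\log^*$ is the iterated logarithm. Both rates hold for constant disturbances and extend to tracking bounds for time-varying ones. We then show that a factor of this form is unavoidable. For large $\kappa$ there are high-dimensional plants, with a non-additive disturbance, on which every sampled-data controller needs time $T\sqrt\kappa\,2^{\Omega(\log^*\kappa)}\log(1/\varepsilon)$ to reach relative accuracy $\varepsilon\le 1/8$. This holds even if the controller is randomized, samples arbitrarily fast, and knows everything except the disturbance.

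## I. Introduction

Power grids, buildings and traffic networks are often steered to efficient operating points by iterative algorithms that read measurements in place of evaluating a model. This approach is called *feedback optimization* (FO) when the target is a minimizer, and *feedback equilibrium seeking* (FES) when it solves a generalized equation (GE), such as the Nash conditions of a game [1]. Every change of the input excites the plant and corrupts the next measurements. The natural measure of speed is therefore physical time.

The usual remedy is timescale separation, which is quantified for continuous-time flows in [2]. Belgioioso et al. [1] give a small-gain condition for the sampled-data loop. For their proximal-gradient controller at full gain, it asks for a sampling period of order $T\log\kappa$, while the stated contraction factor corresponds to order $\kappa^2$ iterations per halving. Wider classes of algorithms are treated in [3], [4], and accelerated hybrid flows for linear plants in [5]. In [6], timescale separation is avoided under an additional dominance condition.

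With exact evaluations, the optimal number of iterations per halving is of order $\sqrt\kappa$ for convex optimization and $\kappa$ for monotone problems [7]–[9]. These rates tolerate errors that are polynomially small in $\kappa$; see [10] for the accelerated case. Holding every input until the transient is that small gives times of order $T\sqrt\kappa\log\kappa$ and $T\kappa\log\kappa$. We are not aware of better bounds for general nonlinear plants, or of any lower bound that separates feedback from computation.

This paper asks whether an algorithm in the loop can run at a constant number of settling times per optimal iteration. The answer differs between games and optimization. We make three contributions, all for strongly monotone problems and the plant class of [1].

1. For monotone GEs the answer is yes: time $O(T\kappa)$ per halving suffices.
2. For gradient problems, time $T\sqrt\kappa\,2^{O(\log^*\kappa)}$ suffices. Both controllers satisfy input-to-state tracking bounds.
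3. For gradient problems in unrestricted dimension the answer is no. A lower bound of the same form holds for all sampled-data controllers, so no dimension-free guarantee at Nesterov's rate is possible.

The controllers make long moves and precise measurements only rarely. They are built from known components: hybrid proximal extragradient steps [11], [12], recursive regularization [13], [14], and the inequality underlying the optimal Halpern iteration [15]. Recursive composition of optimal methods in exact arithmetic appears in [16], [17]. The lower bound uses smoothed maxima of affine functions [7], [18] and random rotations [19]. Its new ingredient is the system of gates in Lemma 4.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a closed convex set $\mathcal U$, $\mathrm{proj}$ and $\mathcal N_{\mathcal U}$ denote its projection and normal cone. Logarithms are in base 2, except for $\ln$. The number $\log^*\kappa$ counts how often $\log$ must be applied to $\kappa$ to reach a value at most 1. The letters $C,c$ denote positive absolute constants that may change between occurrences.

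## II. Problem Setting

We consider the plant
$$\dot x=f(x,u,w),\qquad y=g(x,w).\tag{1}$$
The input lies in a compact convex set $\mathcal U\subset\mathbb R^{n_u}$. The unmeasured disturbance $w$ lies in a compact set $\mathcal W$ and is Lipschitz in time, with $\|\dot w\|\le v$. The stability assumption follows [1].

**Assumption 1.** The map $f$ is locally Lipschitz. There is a steady-state map $x_{\rm ss}(u,w)$ that is $\ell_x$-Lipschitz in $u$. There are a $C^1$ function $V$, constants $\alpha_1,\alpha_2,\mu>0$ and a $\mathcal K$-function $\sigma_c$ such that
$$\alpha_1\|x-x_{\rm ss}(u,w)\|^2\le V(x,u,w)\le\alpha_2\|x-x_{\rm ss}(u,w)\|^2,$$
and $\dot V\le-\mu V+\sigma_c(\|\dot w\|)$ whenever $u$ is constant. □

Given a known map $F$, let $G(u,w)=F\big(u,g(x_{\rm ss}(u,w),w)\big)$. The target $u^*(w)$ solves the GE
$$0\in G(u,w)+\mathcal N_{\mathcal U}(u).\tag{2}$$

**Assumption 2.** On $\mathcal U\times\mathcal W$, the map $G$ is $m$-strongly monotone and $\ell$-Lipschitz in $u$, and $\ell_w$-Lipschitz in $w$. The map $x\mapsto F(u,g(x,w))$ is $\ell_y$-Lipschitz. □

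It follows that $u^*$ is single valued and $(\ell_w/m)$-Lipschitz. We write $\kappa=\ell/m$ and $\sigma(v)=\sqrt{\sigma_c(v)/(\mu\alpha_1)}$. The problem is a *gradient problem* if every $G(\cdot,w)$ is the gradient of a function $\Phi$, as in FO. In a game, $G$ is the pseudo-gradient.

We call $T$ a *settling time* if
$$T\ge\frac2\mu\ln\Big(2\vartheta\sqrt{\alpha_2/\alpha_1}\Big),\qquad \vartheta=\max\{1,\ell_x\ell_y/\ell\}.\tag{3}$$
This condition does not involve $m$. The plant *starts at rest* at $u^0$ if $x(0)=x_{\rm ss}(u^0,w(0))$.

A *sampled-data controller* has an arbitrary period $\tau>0$. On $(k\tau,(k+1)\tau]$ it applies a constant input in $\mathcal U$. This input is a measurable function of $y(0),\dots,y(k\tau)$ and a random seed.

## III. Control Strategy

Our controllers are deterministic and use $\tau=T$. A *step* to $u'$ applies $u'$ for one period and then records $F(u',y)$ as an estimate of $G(u')$. An *$L$-hold* at $u'$ consists of $L$ consecutive steps to $u'$, of which only the last measurement is used. Hats denote quantities computed from measurements, and we suppress $w$.

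Each controller repeats one routine of fixed length. The hold lengths $L$ and the absolute constants $k_0,r$ are chosen in the Appendix.

### A. Gradient Problems

Increase $\ell$ by a factor of at most 4 so that $\kappa$ is a power of 4. For $k\in\{1,4,\dots,\kappa\}$ and $\lambda=\ell/k$, a *cost of index $k$* is
$$\Psi=\Phi+\tfrac{\lambda-m}2\|\cdot-\bar u\|^2+\text{const},$$
with $\bar u$ known. Its gradient is $\lambda$-strongly monotone and $2\ell$-Lipschitz. We define a routine $\mathcal A_k$ for such costs. The controller repeats $\mathcal A_\kappa$ on $\Phi$.

For $k\le k_0$, the routine performs $12k^2$ projected gradient iterations with step size $\lambda/(4\ell^2)$. It makes an $L$-hold at every iterate, including the first and the last.

For $k>k_0$, let $k'$ be the least power of 4 with $k'\ge\log^2k$. Set
$$\nu=\ell/k'-\lambda,\quad M=8\sqrt{k/k'},\quad a_n=\frac n{2\nu},\quad A_n=\frac{n(n+1)}{4\nu}.$$
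Let $p_0=z_0$ be the current input. For $n=1,\dots,M$:

1. Make an $L$-hold at $q_n=(A_{n-1}p_{n-1}+a_nz_{n-1})/A_n$.
2. Compute $p_n$ by applying the inner procedure to $\Psi+\frac\nu2\|\cdot-q_n\|^2$.
3. Make an $L$-hold at $p_n$ and set $z_n=\mathrm{proj}\big(z_{n-1}-a_n\widehat{\nabla\Psi}(p_n)\big)$.

The *inner procedure* takes a cost $\Psi_0$ of index $k'=4^I$. Put $\lambda_i=4^i\ell/k'$. For $i=0,\dots,I$, it applies $\mathcal A_{k'/4^i}$ to $\Psi_i$ exactly $r$ times and calls the resulting input $u_{i+1}$. If $i<I$, it then sets $\Psi_{i+1}=\Psi_i+\frac{3\lambda_i}2\|\cdot-u_{i+1}\|^2$. After one more step to $u_{I+1}$, it returns
$$p=\mathrm{proj}\big(u_{I+1}-\widehat{\nabla\Psi_I}(u_{I+1})/(2\ell)\big).$$

### B. Monotone Problems

Rescale $F$ so that $\ell=1$. Let $\gamma_0=1/50$ and $\gamma_{j+1}=2\gamma_j(1-2^{-j}/4)$. This sequence is increasing, and $2^j/100\le\gamma_j\le2^j/50$.

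The procedure $\mathcal R_j(H,z)$ takes a point $z\in\mathbb R^{n_u}$ and a map $H=G+\beta\,\mathrm{id}+\text{const}$, with known affine part and $0\le\beta\le4^{-j}$. It starts with the input at $\mathrm{proj}(z)$. It returns a point $p\in\mathcal U$ and a vector $\mathsf n\in\mathcal N_{\mathcal U}(p)$. We call $\mathsf g=H(p)+\mathsf n$ its *residual*.

The procedure $\mathcal R_0$ makes one step to $u=\mathrm{proj}(z)$ and returns
$$p=\mathrm{proj}\big(z-\hat H(u)/8\big),\qquad \mathsf n=8(z-p)-\hat H(u).$$
The procedure $\mathcal R_{j+1}$ sets $\theta=4^{-j}/2$ and $H'=H+\theta(\cdot-z)$, and proceeds as follows.

1. Call $\mathcal R_j(H',z)$ to obtain $p_1$. Make an $L_j$-hold at $p_1$ to measure the residual $\hat{\mathsf g}_1$.
2. Set $z'=(z+p_1)/2-\gamma_j\hat{\mathsf g}_1$ and make an $L_j$-hold at $\mathrm{proj}(z')$.
3. Return the output of $\mathcal R_j(H'-\hat{\mathsf g}_1/2,\,z')$.

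The routine $\mathcal M$ uses $j=\lfloor\log\log2\kappa\rfloor$ and initializes $z$ at the current input. It repeats the following $\lceil12\kappa/\gamma_j\rceil$ times: make an $L$-hold at $\mathrm{proj}(z)$, call $\mathcal R_j(G,z)$, make an $L$-hold at its output, and update $z\leftarrow z-\gamma_j\hat{\mathsf g}$. It ends with an $L$-hold at $\mathrm{proj}(z)$.

**Remark 1.** Both controllers follow a fixed schedule and use only linear combinations and projections. If $\mathcal U$ is a product set, each agent needs only its own block of $F$, the constants $m,\ell,T$, and a common clock.

## IV. Stability and Tracking Analysis

We first reduce the plant to a scalar transient. Let $u^k$ be the input on $((k-1)T,kT]$, and define
$$s^k=\tfrac12\big(s^{k-1}+\|u^k-u^{k-1}\|\big),\qquad s^0=\tfrac{\vartheta}{\ell_x}\|x(0)-x_{\rm ss}(u^0,w(0))\|.\tag{4}$$

**Lemma 1.** Under Assumptions 1–2 and (3),
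$$\|F(u^k,y(kT))-G(u^k,w(kT))\|\le\ell s^k+2\ell_y\sigma(v).$$

*Proof.* See Appendix A. ∎

We may therefore study a fixed problem in which the measurement error after each step is at most $\ell s+\delta$, where $s$ obeys (4). For a problem with solution $u^\circ$ and monotonicity constant $\lambda$, define the *merit*
$$R=\|u-u^\circ\|+(\ell/\lambda)s .$$
An *$(N,\Lambda,\Gamma)$-routine* takes a fixed number of steps, at most $N$. For all initial $(u,s)$, all $\delta\ge0$ and all admissible errors, it has two properties:

- it ends with merit at most $R/2+\Gamma\delta/\lambda$;
- it visits only points within $\Lambda(R+\delta/\lambda)$ of $u^\circ$.

**Lemma 2.** For gradient problems, $\mathcal A_\kappa$ is a $(B\sqrt\kappa,B,20)$-routine with $B\le C^{1+\log^*\kappa}$.

*Proof.* See Appendix B. ∎

**Lemma 3.** For monotone problems, $\mathcal M$ is a $(C\kappa,\Lambda,C)$-routine with $\Lambda\le2^{C(\log\log4\kappa)^2}$.

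*Proof.* See Appendix C. ∎

These lemmas give the closed-loop guarantee.

**Theorem 1.** Let Assumptions 1–2 and (3) hold. Let the controller repeat $\mathcal M$ or, for a gradient problem, $\mathcal A_\kappa$. Let $N$ be the length of the routine, so that $N\le C\kappa$ or $N\le C^{1+\log^*\kappa}\sqrt\kappa$, respectively. Let $\Lambda$ be its constant from Lemma 3 or Lemma 2. Then $\|u(t)-u^*(w(t))\|\le\mathcal E(t)$ for all $t\ge0$, where
$$\mathcal E(t)=C\Lambda\Big(2^{-t/(NT)}\big(\|u^0-u^*(w(0))\|+\kappa s^0\big)+\frac{\ell_wNTv+\ell_y\sigma(v)}m\Big).$$
Moreover,
$$\|x(t)-x_{\rm ss}(u(t),w(t))\|\le\sqrt{\alpha_2/\alpha_1}\,\big(\ell_x\mathcal E(t)+3\sigma(v)\big).$$
If $w$ is constant and the plant starts at rest, then $\|u(nNT)-u^*\|\le2^{-n}\|u^0-u^*\|$ for all $n\in\mathbb N$.

*Proof.* See Appendix D. ∎

For monotone problems, this number of samples has the order of the classical lower bound for exact evaluations [7], [9]. For gradient problems a gap remains, and the next result shows that it is real.

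**Theorem 2.** There are absolute constants $c,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$, $T>0$ and $0<\varepsilon\le1/8$, there is a gradient problem that satisfies Assumptions 1–2, has $\ell/m\le\kappa$ and settling time $T$, and starts at rest at $u^0=0$, on which the following holds. For every sampled-data controller and every
$$t\le c\,T\,2^{c\log^*\kappa}\sqrt\kappa\,\log(1/\varepsilon),$$
there is a constant disturbance $w\in\mathcal W$ such that
$$\Pr\big(\|u(t)-u^*(w)\|>\varepsilon\|u^0-u^*(w)\|\big)\ge9/10 .$$
The dimension of the problem depends only on $\kappa$ and $\varepsilon$.

*Proof.* See Section V and Appendix F. ∎

**Corollary 1.** Consider gradient problems of unrestricted dimension that satisfy Assumptions 1–2, with $\ell/m\le\kappa$, settling time $T$, constant disturbance, and the plant starting at rest. As $\kappa\to\infty$, uniformly in $\varepsilon\le1/8$, the optimal worst-case time to reach relative accuracy $\varepsilon$ with probability at least $1/2$ is
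$$T\sqrt\kappa\;2^{\Theta(\log^*\kappa)}\log(1/\varepsilon).$$
In particular, no controllers guarantee a relative error of at most $A(\kappa)e^{-c't/(T\sqrt\kappa)}$ on this class, for any constant $c'>0$ and any prefactor $A(\kappa)$.

*Proof.* Combine Theorems 1 and 2. For the last claim, first take $\kappa$ large and then $\varepsilon$ small. ∎

**Remark 2.** Since $\log^*\kappa\le5$ for any realistic $\kappa$, Theorem 2 limits what can be guaranteed and does not predict an observable slowdown. The constants in Theorem 1 have not been optimized. The lower bound also does not cover a known steady-state model with an additive disturbance, where one settled measurement identifies the problem.

## V. A Worst-Case Example

### A. Mazes

A *maze* is a maximum $A$ of finitely many affine functions on $\mathbb R^d$, called *pieces*, with $A(0)=0$. A piece is *nearly active* at $\xi$ if its value there is at least $A(\xi)-1$.

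A *run* on $A$ is a family of points $\xi_t$, indexed by a finite set of integers, with two properties:

- (R1) A coordinate of $\xi_t$ is nonzero only if it appears in a piece that was nearly active at an earlier point of the run.
- (R2) $\|\xi_t-\xi_{t'}\|\le2^{|t-t'|}$.

Property (R1) is the usual restriction on first-order methods. Property (R2) says that long moves take time.

A maze has *height* $n$, *delay* $K$ and *size* $S$ if both of the following hold:

- In every run, $A(\xi_t)\le-n+1$ implies that $t$ exceeds the first index by at least $Kn$.
- For every $D>0$, some $\xi$ satisfies $A(\xi)\le-D$ and $\|\xi\|^2\le SnD^2$.

The ratio $K/\sqrt S$ will be the slowdown relative to Nesterov's rate.

**Lemma 4.** For every integer $q\ge0$ there is a power of two $\bar n_q\ge2$, with $\log^*\bar n_q\le1152q+1$, such that the following holds. For each positive multiple $n$ of $\bar n_q$ there is a maze of height $n$, delay $144^q/2$ and size $72^{2q}$. Its pieces have gradients of norm at most $\sqrt2$.

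*Proof.* See Appendix E. ∎

The maze contains gates at many scales. A method that moves freely can work on all scales at once. Under (R2), each scale forces its own stalls, and stalls of different scales can hardly be shared.

### B. The Plant

Take a maze $A$ from Lemma 4 with height $n\ge16$, delay $K$ and size $S$. Set
$$X=4\sqrt S\,n^{3/2},\qquad \gamma=n/X\le1,\qquad m=\frac n{12X^2}=\frac1{192Sn^2}.$$
A *link* is the function
$$\psi^\circ(a,\xi,a')=\max\{0,\ \gamma a-2+A(\xi),\ \gamma a-2-\gamma a'-n\},$$
whose last piece is called the *exit*. All pieces are 2-Lipschitz.

Let $\psi(\cdot)=\min_p\{\psi^\circ(p)+8\|\cdot-p\|^2\}$ be the Moreau envelope. It is convex, $\nabla\psi$ is 16-Lipschitz, $\|\nabla\psi\|\le2$, and $\max\{0,\psi^\circ-1/8\}\le\psi\le\psi^\circ$. The minimizing $p$ lies within $1/8$ of the argument.

Fix $I\ge1$. The disturbance $w$ ranges over the matrices with orthonormal columns, and defines coordinates $w^\top u=(\xi_0,a_1,\xi_1,\dots,\xi_{I-1},a_I)$. With the constant $a_0=4X$, put
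$$\psi_i(u)=4^{-i}\psi\big(2^i(a_i,\xi_i,a_{i+1})\big),\qquad \Phi(u)=\frac m2\|u\|^2+\sum_{i=0}^{I-1}\psi_i(u).$$
We call $2^i(a_i,\xi_i,a_{i+1})$ the *local coordinates* of link $i$.

Let $\mathcal U$ be the ball of radius $10X$ about the origin, and let $F(u,y)=y$. Let $\chi$ equal 1 on $(-\infty,1/64]$, equal 0 on $[1/32,\infty)$, and be affine in between. The plant is
$$\begin{aligned}\dot x_1&=u-x_1,\qquad \dot x_2=-(\ln2)\,x_2+\|u-x_1\|,\\ y&=mx_1+\textstyle\sum_i\chi(2^ix_2)\nabla\psi_i(x_1).\end{aligned}\tag{5}$$
The scalar $x_2$ records recent motion and masks every link whose signal is small compared with it.

Here $x_{\rm ss}=(u,0)$ and $G=\nabla\Phi$. Assumption 1 holds with $V=\|x_1-u\|^2+x_2^2$, $\mu=1/3$ and $\ell_x=1$. Links of equal parity use disjoint coordinates, so we may take $\ell=33$. The transition intervals of the functions $\chi(2^i\cdot)$ have disjoint interiors, so $\ell_y\le33+128$. Also, $G$ is Lipschitz in $w$ because $\mathcal U$ is bounded. Hence Assumption 2 holds, $\ell/m=6336Sn^2$, and $14>6\ln10$ is a settling time.

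## VI. Conclusion

For strongly monotone problems and exponentially stable plants, transients cost only a constant factor relative to the optimal rate for games. Relative to the optimal rate for convex optimization, their worst-case cost is the factor $2^{\Theta(\log^*\kappa)}$. Open questions include the base of this exponential, the optimal tracking gain of accelerated controllers, and plants whose transients decay only polynomially.

## Appendix

We repeatedly use one consequence of (4). The transient $s$ never exceeds the larger of its initial value and the diameter of the set of visited points. If both are at most $Z$, then
$$\text{an }L\text{-hold ends with } s\le2^{1-L}Z.\tag{6}$$

### A. Proof of Lemma 1

Let $e^k=\|x(kT)-x_{\rm ss}(u^k,w(kT))\|$. Integrating the Lyapunov inequality over one period and using (3) gives
$$e^k\le\frac{e^{k-1}+\ell_x\|u^k-u^{k-1}\|}{2\vartheta}+\sigma(v).$$
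By induction, $e^k\le\ell_xs^k/\vartheta+2\sigma(v)$. Multiply by $\ell_y$ and use $\ell_x\ell_y/\vartheta\le\ell$. ∎

### B. Proof of Lemma 2

We show by induction that $\mathcal A_k$ is a $(B_k\sqrt k,B_k,20)$-routine. The numbers $B_k$ are nondecreasing, constant for $k\le k_0$, and satisfy $B_k=CB_{k'}$ otherwise.

Let $\rho=R+\delta/\lambda$ and $\eta=\lambda\rho/80$. We will choose $L$ so that every $L$-hold of $\mathcal A_k$ itself ends with
$$\ell s\le\eta.\tag{7}$$

*Base case.* The exact iteration contracts by the factor $1-1/(8k^2)$. Under (7), the errors contribute at most $2(\eta+\delta)/\lambda$ to the distance from $u^\circ$. All iterates thus lie within $C\rho$ of $u^\circ$. By (6), $L=\lceil\log Ck\rceil$ ensures (7) at each hold in turn. The final merit is at most $R/4+(3\eta+2\delta)/\lambda$, which suffices.

*Inner procedure.* Let $R_0$ be the initial merit for $\Psi_0$, and let $R_{i+1}$ be the merit for $\Psi_i$ after stage $i$. Adding a quadratic centered at the current input cannot increase the distance from that input to the minimizer. Hence passing from $\Psi_i$ to $\Psi_{i+1}$ does not increase the merit.

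With $\theta=2^{-r}\le1/8$, the induction hypothesis gives $R_{i+1}\le\theta R_i+40\delta/\lambda_i$. Therefore
$$R_{i+1}\le\theta^{i+1}R_0+80\delta/\lambda_i .$$
We also have $\|u_{i+1}-u_i\|\le R_i+R_{i+1}$ and $\|p-u_{I+1}\|\le4R_{I+1}+\delta/\ell$. Summing yields $\|p-u_{i+1}\|\le C(\theta^{i+1}R_0+\delta/\lambda_i)$.

By the definition of $p$, the vector
$$\zeta=\nabla\Psi_0(p)+2\ell(u_{I+1}-p)-\widehat{\nabla\Psi_I}(u_{I+1})$$
belongs to $\nabla\Psi_0(p)+\mathcal N_{\mathcal U}(p)$. Since $\nabla\Psi_0(p)=\nabla\Psi_I(p)-\sum_{i<I}3\lambda_i(p-u_{i+1})$, we obtain $\|\zeta\|\le C\theta\lambda_0R_0+C(I+1)\delta$. Fix $r$ so large that
$$\|\zeta\|\le\lambda_0R_0/8+C(I+1)\delta.\tag{8}$$
The procedure takes at most $CB_{k'}\sqrt{k'}$ steps. Its visited points and its output lie within $CB_{k'}(R_0+\delta/\lambda_0)$ of its starting point.

*Outer iteration.* Take $k_0$ so large that $k'\le k/4$. Then $\lambda_0=\lambda+\nu\le4\nu/3$ and $16\le\lambda A_M\le23$.

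Assume (7), and let $d_n=\|q_n-p_n\|$. By strong monotonicity, $p_n$ is within $\|\zeta_n\|/\lambda_0$ of the inner minimizer. Hence $R_0\le d_n+(\|\zeta_n\|+\eta)/\lambda_0$, and (8) gives
$$\|\zeta_n\|\le\nu d_n/2+b,\qquad b=C(I+1)(\eta+\delta).\tag{9}$$
Enlarge $k_0$ so that $b\le\frac12\sqrt M(\eta+\delta)$.

Write $\mathsf g=\nabla\Psi(p_n)$ and $q'=(A_{n-1}p_{n-1}+a_nz_n)/A_n\in\mathcal U$. Convexity gives
$$A_n\Psi(p_n)-A_{n-1}\Psi(p_{n-1})-a_n\Psi(u^\circ)\le A_n\langle\mathsf g,p_n-q'\rangle+a_n\langle\mathsf g,z_n-u^\circ\rangle .$$
The inclusion satisfied by $\zeta_n$ gives
$$\langle\mathsf g,p_n-q'\rangle\le\langle\zeta_n+\nu(q_n-p_n),p_n-q'\rangle\le\frac\nu2\|q'-q_n\|^2-\frac\nu2d_n^2+\frac{\|\zeta_n\|^2}{2\nu}.$$
The projection defining $z_n$ gives
$$2a_n\langle\hat{\mathsf g},z_n-u^\circ\rangle\le\|z_{n-1}-u^\circ\|^2-\|z_n-u^\circ\|^2-\|z_n-z_{n-1}\|^2 .$$
Note that $q'-q_n=a_n(z_n-z_{n-1})/A_n$ and $\nu a_n^2\le A_n$. Define
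$$E_n=A_n\big(\Psi(p_n)-\Psi(u^\circ)\big)+\tfrac12\|z_n-u^\circ\|^2 .$$
Combining the three inequalities with (9), we obtain
$$E_n+\frac{A_n\nu}4d_n^2\le E_{n-1}+\frac{A_nb^2}\nu+a_n(\eta+\delta)\sqrt{2E_n}.\tag{10}$$

Let $Y=A_M(\eta+\delta)$. Then $\sum_nA_nb^2/\nu\le4A_M^2b^2/M\le Y^2$. Summing (10), the running maximum $Z$ of $\sqrt{2E_n}$ satisfies $Z^2\le R^2+2Y^2+2YZ$. Thus $Z\le R+3Y$.

Strong convexity gives $\|p_M-u^\circ\|\le Z/4$. The final merit is therefore at most
$$R/4+(19\eta+18\delta)/\lambda\le R/2+20\delta/\lambda .$$

*Holds.* Summing (10) also gives $\sum n^2d_n^2\le C\rho^2$, hence $\sum d_n\le C\rho$. Moreover,
$$\|p_n-u^\circ\|\le\max\{\|p_{n-1}-u^\circ\|,Z\}+d_n .$$
So if (7) holds in all iterations before $n$, then $\|q_n-u^\circ\|\le C\rho$. If it also holds at $q_n$, then the inner call and its output $p_n$ stay within $CB_{k'}\rho$ of $u^\circ$. These constants do not depend on $L$. By (6), the choice $L=\lceil\log(CkB_{k'})\rceil$ ensures (7) at each hold in turn.

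*Length.* Since $\log k\le\sqrt{k'}$, the number of steps is at most
$$M\big(2L+CB_{k'}\sqrt{k'}\big)\le CB_{k'}\sqrt k .$$
For large $k$, two applications of $k\mapsto k'$ give a number below $\log k$. The recursion therefore has depth at most $2\log^*\kappa+C$. ∎

### C. Proof of Lemma 3

Define
$$D(H,z)=\min\{\|z-p'\|+\|\mathsf g'\| : p'\in\mathcal U,\ \mathsf g'\in H(p')+\mathcal N_{\mathcal U}(p')\}.$$
Below, $Q$ denotes factors bounded by $2^{C(j+1)}$.

*Claim.* There are numbers $1\le\Lambda_j\le2^{C(j+1)^2}$ with the following property. Suppose $\mathcal R_j(H,z)$ starts with $s+\delta\le b$, and let $d=z-p$ and $D=D(H,z)$. Then
$$\langle\mathsf g,d\rangle\ge\gamma_j\|\mathsf g\|^2+4^{-j}\|d\|^2-\Lambda_j^2b^2,\tag{11}$$
and all visited points lie within $\Lambda_j(D+\Lambda_jb)$ of $z$.

Monotonicity, applied with the pair attaining $D$, gives $\langle\mathsf g,d\rangle\le D(\|\mathsf g\|+\|d\|+D)$. Thus (11) implies
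$$\|\mathsf g\|+\|d\|\le Q(D+\Lambda_jb).\tag{12}$$

*Base case.* The map $H$ is 2-Lipschitz and $\|p-\mathrm{proj}(z)\|\le\|d\|$. Hence $\|\mathsf g-8d\|\le2\|d\|+b$. It follows that
$$\langle\mathsf g,d\rangle\ge6\|d\|^2-b\|d\|,\qquad \|\mathsf g\|^2\le200\|d\|^2+2b^2 .$$
This proves the claim with $\Lambda_0=1$.

*Induction step.* Write $\gamma=\gamma_j$ and $\rho=D+\Lambda_jb$, and let $\epsilon\in(0,1]$ be chosen below. Suppose that each hold ends with $s\le\epsilon\rho/\Lambda_j$. Then $b'=b+\epsilon\rho/\Lambda_j$ bounds both the error in $\hat{\mathsf g}_1$ and the initial value of $s+\delta$ in the second call. Also $\Lambda_jb'\le2\rho$.

Let $\mathsf g_2=\mathsf g-\theta d\in H'(p)+\mathcal N_{\mathcal U}(p)$. We have $D(H',z)\le2D$ and
$$D(H'-\hat{\mathsf g}_1/2,z')\le2D+\|\hat{\mathsf g}_1\|+\|z'-z\|.$$
Applying (12) to the two calls in turn shows that $\hat{\mathsf g}_1$, $z-p_1$, $z'-z$, $\mathsf g_2$ and $d$ have norm at most $Q\rho$. All visited points lie within $Q\Lambda_j\rho$ of $z$. By (6), the length $L_j=\lceil\log(Q\Lambda_j^2/\epsilon)\rceil$ ensures our supposition for each hold in turn.

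Substituting the definition of $z'$ and expanding verifies the identity
$$\begin{aligned}\langle\mathsf g_2,d\rangle-2\gamma\|\mathsf g_2\|^2={}&2\Big[\langle\mathsf g_2-\tfrac12\hat{\mathsf g}_1,z'-p\rangle-\gamma\|\mathsf g_2-\tfrac12\hat{\mathsf g}_1\|^2\Big]\\&+\tfrac12\Big[\langle\hat{\mathsf g}_1,z-p_1\rangle-\gamma\|\hat{\mathsf g}_1\|^2\Big]+\langle\mathsf g_2-\hat{\mathsf g}_1,p-p_1\rangle .\end{aligned}$$
By (11), the first bracket is at least $-(\Lambda_jb')^2$, and the second is at least $-(\Lambda_jb)^2-Q\rho b'$. By monotonicity, the last term is at least $-Q\rho b'$. Using $D\le\|d\|+\|\mathsf g\|$ and Young's inequality, the right side is at least
$$-Q\rho(\Lambda_jb+\epsilon\rho)\ge-Q\epsilon\big(\|d\|^2+\|\mathsf g\|^2\big)-Q\Lambda_j^2b^2/\epsilon .$$
These factors $Q$ do not depend on $\epsilon$. Choose $\epsilon=\theta/(100Q)$ and substitute $\mathsf g_2=\mathsf g-\theta d$. This gives
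$$(1+4\gamma\theta)\langle\mathsf g,d\rangle\ge(2\gamma-\theta/100)\|\mathsf g\|^2+0.99\,\theta\|d\|^2-Q\Lambda_j^2b^2 .$$
Here $4\gamma\theta\le2^{-j}/25$ and $\theta/(200\gamma)\le4^{-j}/8$. The claim follows for $j+1$, with $\Lambda_{j+1}=Q\Lambda_j$.

The lengths of the procedures satisfy $N_{j+1}=2N_j+2L_j$, with $L_j\le C(j+1)^2$. Hence $N_j\le C2^j$.

*The routine $\mathcal M$.* For its value of $j$, we have $4^{-j}\ge m/3$ and $\Lambda_j^2+\gamma_j\le C\kappa$. Suppose that all its holds end with $s+\delta\le b$. By (11) and strong monotonicity,
$$\langle\mathsf g,z-u^\circ\rangle\ge\gamma_j\|\mathsf g\|^2+\tfrac m4\|z-u^\circ\|^2-\Lambda_j^2b^2 .$$
Expanding the update and using Young's inequality gives
$$\|z-\gamma_j\hat{\mathsf g}-u^\circ\|^2\le(1-\gamma_jm/4)\|z-u^\circ\|^2+C\gamma_j\kappa b^2 .$$
Hence $\|z-u^\circ\|\le R+C\kappa b$ throughout, and the final merit is at most $R/4+C\kappa b$.

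Take $b=\delta+c(R/\kappa+\delta)$ with $c$ small. The final merit is then at most $R/2+C\kappa\delta$. Since $D(G,z)\le\|z-u^\circ\|$, the claim and (12) keep all visited points within $Q\Lambda_j(R+\kappa\delta)$ of $u^\circ$. By (6), $L=\lceil C\log2\kappa\rceil$ ensures $s+\delta\le b$ at each hold in turn.

Each iteration takes at most $C2^j$ steps, so the routine takes at most $C\kappa$ steps. ∎

### D. Proof of Theorem 1

During cycle $n$, freeze the problem at $w(nNT)$. By Lemma 1, the errors are admissible with $\delta=2\ell_y\sigma(v)+\ell_wNTv$. The solution moves by at most $\delta/m$ during a cycle. The merits at the starts of the cycles therefore satisfy $R_{n+1}\le R_n/2+C\delta/m$, so
$$R_n\le2^{-n}R_0+C\delta/m .$$
Within cycle $n$, both the tracking error and $s$ are at most $2\Lambda(R_n+\delta/m)$. This gives the first bound.

For $t\in((k-1)T,kT]$, the Lyapunov inequality and Appendix A give
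$$\|x-x_{\rm ss}\|\le\sqrt{\tfrac{\alpha_2}{\alpha_1}}\big(e^{k-1}+\ell_x\|u^k-u^{k-1}\|\big)+\sigma(v)\le\sqrt{\tfrac{\alpha_2}{\alpha_1}}\big(2\ell_xs^k+3\sigma(v)\big).$$
This gives the second bound. The last statement is the case $\delta=s^0=0$. ∎

### E. Proof of Lemma 4

*Stacks.* Let $A$ have height $n\ge2$, delay $K$ and size $S$. A *stack* consists of copies $A(\xi^{(r)})-rn$, for $r=0,1,\dots$, each on its own coordinates. Inside a larger maze, a common affine function of other coordinates may be added to all copies. A copy *opens* when one of its pieces is nearly active for the first time. By (R1), its coordinates vanish up to and including that time.

When copy $r+1$ opens, we must have $A(\xi^{(r)})\le-n+1<0$. So copy $r$ opened earlier. From that earlier time on, its coordinates form a run on $A$. Consequently,
$$\text{the copies open in order, at least }Kn\text{ time units apart.}\tag{13}$$
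Applying the same argument to the last copy shows that a stack of $M$ copies has height $Mn$, delay $K$ and size $S$. It thus suffices to treat the heights $\bar n_q$.

For $q=0$, take $A(\xi)=\xi$ on $\mathbb R$, with $\bar n_0=2$, $K=1/2$ and $S=1$.

*Gates.* Let $A$ be the maze for $q$, with height $n=\bar n_q$. Put $J=576$ and
$$b=n_1=4n,\qquad n_{j+1}=4^{Kn_j},\qquad \bar n_{q+1}=n_J .$$
These are powers of two, and $n_{j+1}\ge2n_j$.

For each $j\le J$ and each $o\in\{0,n_j,\dots,n_J-n_j\}$, introduce a *gate* on new coordinates. It has one slow variable $z$, equal to a coordinate divided by $\sqrt{n_j}$. It consists of a *floor* and a *wall*, which is a stack:
$$-o+z,\qquad\qquad -o-z-rn+A(\xi^{(r)}),\quad 0\le r<2n_j/n .$$
Let $A'$ be the maximum over all gates. Then $A'(0)=0$.

*Size.* In each gate take $z=-D$, and take each copy at depth $2D$. This costs squared norm at most $n_jD^2+8Sn_jD^2$ per gate. Hence $A'$ has size $9JS=72^2S$.

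*Delay of one gate.* Consider a run that reaches $A'\le-n_J+1$. For $0\le i\le n_J/b$, let $t_i$ be the first time at which $A'\le-ib+1$. Put $\Delta_i=t_{i+1}-t_i$. Call $i$ *$j$-heavy* if $\Delta_i>\frac12\log n_j$.

Fix a gate $(j,o)$, and consider the indices $i$ with $k_i:=ib-o\in[0,n_j]$. Let $P_i$ be $n$ times the number of its copies that opened strictly before $t_i$.

Until one of its pieces is nearly active, the gate has value $-o$. Hence $P_i=0$ when $k_i=0$. At time $t_i$, the floor and the first unopened copy give
$$z_{t_i}\le1-k_i,\qquad P_i\ge\min\{2n_j,\ k_i-1-z_{t_i}\}.\tag{14}$$
In particular, $P_i\ge2n_j-2$ when $k_i=n_j$.

By (13), we always have $P_{i+1}-P_i\le n+\Delta_i/K$. We now bound this increment when $i$ is not $j$-heavy. In that case (R2) gives $|z_t-z_{t_i}|\le1$ for $t\in[t_i,t_{i+1})$.

Suppose copy $r$ opens at such a time $t$. Then $P_i<2n_j$. Since $A'>-o-k_i-b+1$ at time $t$, we have $-z_t-rn>-k_i-b$. With (14), this gives $rn<P_i+b+2$. The numbers $rn$, $P_i$ and $b$ are multiples of $n\ge2$, so $rn\le P_i+b$. Hence
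$$P_{i+1}-P_i\le b+n=5b/4 .$$

Summing over the $n_j/b$ intervals of the gate gives
$$2n_j-2\le\tfrac54n_j+\tfrac1K\sum_{i\ j\text{-heavy}}\Delta_i .$$
Since $n_j\ge8$, the last sum is at least $Kn_j/2$. This remains true if each term is truncated at $Kn_j/2$.

*Adding the scales.* Summing over the gates of scale $j$ gives
$$\sum_{i\ j\text{-heavy}}\min\{\Delta_i,Kn_j/2\}\ge Kn_J/2.\tag{15}$$
Fix $i$, and let $j$ be the largest scale for which it is heavy, if there is one. Its contribution to (15) at scale $j$ is at most $\Delta_i$. If $j\ge2$, its contributions at smaller scales total at most
$$\sum_{j'<j}Kn_{j'}/2\le Kn_{j-1}=\tfrac12\log n_j<\Delta_i .$$
Summing (15) over $j$ therefore gives $2\sum_i\Delta_i\ge JKn_J/2$. Thus $A'$ has delay $JK/4=144K$.

*Growth.* Inductively $K\le n$, so $n_{j+1}\le2^{2^{n_j}}$. Each scale adds at most 2 to $\log^*$, which gives $\log^*\bar n_{q+1}\le\log^*\bar n_q+1152$. Each stage adds at most $1/(4\bar n_q)$ to the squared gradient norm of a piece. These increments sum to less than 1. ∎

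### F. Proof of Theorem 2

Let $q$ be the largest integer with $6336\cdot72^{2q}\,\bar n_q^2\le\kappa$. Let $n$ be the largest multiple of $\bar n_q$ with $6336Sn^2\le\kappa$, where $S=72^{2q}$. For large $\kappa_0$ we have $n\ge16$. By Lemma 4, $\log^*\kappa\le C(q+1)$. Hence
$$Kn=2^{q-1}\sqrt S\,n\ge c\,2^{c\log^*\kappa}\sqrt\kappa .$$
Take the plant (5) with $I=\lfloor\log(1/\varepsilon)\rfloor-2\ge\frac14\log(1/\varepsilon)$. Rescaling time turns the settling time 14 into $T$. It therefore suffices to prove the conclusion for (5) at any time $t<IKn$.

*Location of the minimizer.* Let $u^*$ minimize $\Phi$ over $\mathbb R^{n_u}$. Since $\frac m2\|u^*\|^2\le\Phi(0)\le4n$, we have $\|u^*\|\le10X$. So $u^*$ solves (2).

We claim that its coordinates satisfy $2^ia_i\ge4X$ for all $i\le I$. This holds for $i=0$. Suppose that the local coordinates $(a,\xi,a')$ of link $i$ have $a\ge4X$ but $a'<2X$. The exit then has value above $n-2$.

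Replace $a'$ by $a'+X$. Replace $\xi$ by a point of norm at most $X$ with $A\le-4n$, which exists by the size property. In units of $4^{-i}$, the terms of $\Phi$ change as follows:

- link $i$ decreases by at least $n-2-1/8$;
- link $i+1$, if present, increases by at most $\frac14\cdot2\gamma X=n/2$;
- the quadratic term increases by at most $3mX^2=n/4$.

Since $n\ge16$, the total change is negative, a contradiction. Thus $a_I\ge4X\,2^{-I}$ at $u^*$.

*An auxiliary experiment.* Draw $w$ uniformly and fix the controller's seed. Call link $i$ *visible* at time $t'$ if $2^ix_2(t')<1/32$. Since $\|\dot x_1\|=\|u-x_1\|$, visibility and (5) imply
$$2^i\|x_1(t')-x_1(t'')\|\le2^{t'-t''}/32\qquad\text{for all }0\le t''\le t'.\tag{16}$$
A *probe* of link $i$ is the first sampling instant in a slot $[k,k+1)$ at which the link is visible.

Initially, only the zero pieces and the constant $a_0$ are *revealed*. At a probe, form the local coordinates of $x_1$ and set the unrevealed ones to zero. Call the result the *probe point*. Reveal every piece of the link that is nearly active there, together with the columns of $w$ that it involves. Simultaneous probes are processed in order of $i$. In the auxiliary experiment, the controller receives outputs computed from the revealed pieces alone.

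This experiment depends only on the revealed columns. Conditionally on its history, the other columns form a uniform orthonormal frame in the complementary subspace. Let $d$ be the total number of columns. For any vector in $\mathcal U$ determined by the history, the unrevealed coordinates have conditional expected squared norm at most $100X^2d/(n_u-d)$.

We have $x_1\in\mathcal U$ at all times. There are at most $I(IKn+1)$ probes up to time $t$, whatever the sampling period. Choose $n_u$ large in terms of $\kappa$ and $\varepsilon$. By Markov's inequality and a union bound, the following event has probability at least $9/10$: the unrevealed coordinates of $x_1$ at every probe, and those of $u(t)$, have norm at most $2^{-I}/16$.

*Agreement with the plant.* Work on this event. By (16), at each sample where a link is visible, its local coordinates lie within $1/8$ of the probe point of that slot. The proximal points of the full link and of the revealed link then both lie within $1/4$ of the probe point.

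Any piece that is active in this ball is nearly active at its center, and so is revealed. The two links thus agree on the ball, and their envelopes have the same gradient at the sample. Invisible links contribute nothing to either output. By induction over the samples, the auxiliary experiment coincides with the true closed loop.

*Progress.* If all coordinates of a link $i\ge1$ are unrevealed, only its zero piece is nearly active. Hence no coordinate of links $i,i+1,\dots$ is revealed before $a_i$ is.

It follows that $a_{i+1}$ is first revealed through the exit of link $i$, at a probe point with $a'=0$. At that point $A(\xi)\le-n+1$.

Index by their slots the probes of link $i$ made after $a_i$ is revealed. Their $\xi$-components form a run on $A$. Property (R1) holds because a maze piece that is nearly active in the link is also nearly active in $A$. Property (R2) follows from (16), since $2^{k+1}/32+1/8\le2^k$.

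Each link therefore takes at least $Kn$ slots, and $a_I$ is still unrevealed at time $t$. Hence
$$\|u(t)-u^*\|\ge2^{-I}(4X-1/16)>2^{-I-2}\|u^*\|\ge\varepsilon\|u^*\|.$$
This holds with probability at least $9/10$ over $w$ and the seed. So it holds with at least that probability over the seed for some fixed $w$. ∎
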